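# Which Selectors Allow Linear-Time Belief Updating? A Dichotomy for Directed-Path Singly Connected Bayes Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

A selector that forces at most one variable can be added to a directed-path singly connected Bayes network without losing linear-time computation of the marginals. We ask which other selectors have this property, and characterize them completely. A family of selectors has the property if and only if its distributions have bounded rank across every partition of the variables. Equivalently, each selector is a linear combination of boundedly many "exactly $m$ out of $n$" rules, with $m$ bounded. The main step is an unconditional lower bound: *every* selector of rank $r$ forces $\Omega(N\log\log r)$ arithmetic operations on some network with $N$ nodes, even for algorithms that subtract, divide and branch. In particular, linear time is already impossible for a selector with $O(N)$ states, each of which forces two variables.

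## 1. Introduction

Belief updating in Bayes networks (BNs) is intractable in general [4], so it matters how far the tractable classes can be extended. Domshlak and Shimony [6] found an extension that costs only a constant factor. Take a directed-path singly connected (DP-singly connected) network, and add a *selector*: a common parent, each state of which forces at most one variable to a given value. Conditioning on the selector takes quadratic time. By using the mutual exclusion between selections, they compute all marginals under null evidence in linear time.

There are thus two ways to absorb a random intervention at constant cost. One can condition on a variable with few states, or one can exploit mutual exclusion. Is there a third?

We show that there is not, provided that the two may be iterated and combined with complex weights. The governing quantity is the *width* of the selector, the largest rank of its distribution across a partition of the variables. Bounded width gives linear time. Our main contribution is the converse: unbounded width rules out linear time, whatever other structure the selector has. The proof needs no complexity assumption and applies to every exact arithmetic algorithm.

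Section 2 defines the problem and states the dichotomy. Section 3 proves the lower bound, and Section 4 gives the algorithms. Section 5 covers applications and related work. Proofs of the algebraic lemmas and of the normal form are in the appendix.

## 2. Problem Definition

For a node $Y$ of a BN, we write $D(Y)$ for its domain, $Pa(Y)$ for its parents and $M_Y$ for its conditional probability table. The set $An(Y)$ consists of $Y$ and its ancestors. A network is *DP-singly connected* if no two nodes are joined by two directed paths. Equivalently, for every $Y$, the sets $An(U)$ with $U\in Pa(Y)$ are pairwise disjoint.

A *selector* on the *sites* $1,\dots,n$ is a random vector $Z=(Z_1,\dots,Z_n)$ with an arbitrary distribution $\mu$. Each $Z_i$ ranges over a set $\Sigma_i$ that contains a symbol $\perp$ and has at most $q$ elements. The constant $q\ge2$ is fixed throughout.

A *host* is a BN with $N\ge n$ nodes, including nodes $X_1,\dots,X_n$ with $\Sigma_i\setminus\{\perp\}\subseteq D(X_i)$. The inclusion may be strict, so a variable may have values that are never forced. Given $Z=z$, the table of each $X_i$ with $z_i\neq\perp$ is replaced by the point mass at $z_i$. Denote the resulting tables by $M^z_Y$ and the resulting distribution by $P_z$. The task is to compute all marginals
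$$P(Y=y)=\sum_z\mu(z)P_z(Y=y).$$
The selectors of [6], which we call *exclusive*, are those in which at most one $Z_i$ differs from $\perp$.

The *scope* of $Y$ is the set of sites $i$ with $X_i\in An(Y)$. In a DP-singly connected host, the parents of a node have disjoint scopes and are independent given $z$. Hence the usual $\pi$-message equation [14] holds:
$$P_z(Y=y)=\sum_{\mathbf v}M^z_Y(y|\mathbf v)\prod_{U\in Pa(Y)}P_z(U=\mathbf v(U)).\tag{1}$$

A *program* is a finite computation tree that uses $+,-,\times,\div$, comparisons and arbitrary real constants. It may be designed for one selector and one host graph. Its inputs are the table entries, and it must return the exact marginals for all strictly positive tables. Its cost is the worst-case number of operations.

For a partition $(I,J)$ of the sites, view $\mu$ as a matrix with rows $z_I$ and columns $z_J$. The *width* of $\mu$ is the largest rank of such a matrix. A *counting term of order $m$* is a function
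$$\tau(z)=\sum_{|B|=m}\ \prod_{i\in B}\nu_i(z_i)\prod_{i\notin B}\lambda_i(z_i)=[t^m]\prod_{i=1}^n\bigl(\lambda_i(z_i)+t\,\nu_i(z_i)\bigr),\tag{2}$$
where $\lambda_i,\nu_i:\Sigma_i\to\mathbb C$ and $[t^m]$ extracts a coefficient. Conditioning on a variable that makes the $Z_i$ independent gives a sum of terms of order 0. An exclusive selector is one term of order 1: let $\lambda_i$ indicate $\perp$, let $\nu_i(x)=P(Z_i=x)$ for $x\ne\perp$, and let $\nu_i(\perp)=\mu(\perp,\dots,\perp)/n$.

**Theorem 1** *For any family of selectors, the following are equivalent.*

*(a) For every fixed bound on in-degree and domain size, every DP-singly connected host of a selector in the family has a program of cost $O(N)$, with a constant that is uniform over the family.*

*(b) The widths of the selectors are bounded.*

*(c) Each selector is a linear combination of a bounded number of counting terms of bounded order.*

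The proof is completed in Section 4.2. It uses the following notation.

Let $V_i$ be the space of real functions on $\Sigma_i$, and let $V_I=\bigotimes_{i\in I}V_i$ be the space of functions of $z_I$. The selector defines the multilinear form
$$T(w_1,\dots,w_n)=\mathbb E\prod_i w_i(Z_i),\qquad w_i\in V_i.$$
A *point* is a choice of one vector per site. A *coordinate* $x$ consists of a site and one of its values. We write $e_x$ for the indicator of that value, and $\partial_x$ for the corresponding partial derivative. Thus $\partial_xT$ is obtained by inserting $e_x$ at that site.

For disjoint $I,J$ and a point $h$, inserting $h_i$ at all remaining sites turns $T$ into a bilinear form on $V_I\times V_J$. Let $\rho(I,J)$ be its largest rank over all $h$. This number is at least 1, at most the width, and monotone in $I$ and $J$. Each maximum is attained on a nonempty Zariski open set, so we can fix one point $g$ that attains all of them.

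**Lemma 1** *If $\rho(I,J)\ge p\ge1$, then some $I_0\subseteq I$ with $|I_0|\le p-1$ has $\rho(I_0,J)\ge p$. The same holds with the two sides exchanged.*

## 3. Updating for DP-singly-connected+Selector of Large Width

We show that every selector of large width contains one of two patterns. Each pattern yields a host in which prescribing some of the marginals gives a polynomial system with very many solutions. Strassen's degree bound then applies. Combined with the Bézout inequality, it reads as follows ([16]; see [1, Chapter 8]).

**Degree bound.** *Suppose that a straight-line program with $L$ multiplications and divisions computes polynomials $f_1,\dots,f_p$ on a complex affine space. Then every system of affine equations in the inputs and the $f_j$ has at most $2^L$ isolated solutions.*

This covers our programs. The marginals are polynomials on the affine space of tables whose rows sum to 1. The positive tables form an open subset of that space, and the finitely many paths of a program divide it into semialgebraic sets. One of these sets has nonempty interior. The straight-line program along its path agrees with the marginals on an open set, so it computes them as rational functions.

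We may therefore count solutions among *complex* tables with row sums 1, although the program need only be correct on positive tables.

### 3.1 Building hosts

In all our hosts, the roots are exactly $X_1,\dots,X_n$. Each $X_i$ has one value that is never forced, which we identify with $\perp$. We set its table to the point mass at this value, so that $X_i=Z_i$.

Every other node $Y$ has domain $\{0,1\}$ or $\{0,1,2\}$. We say that it *carries* the functions $z\mapsto P_z(Y=c)$ for $c\neq0$. The table entries for $c\ne0$ can be chosen freely, since the entry for $0$ restores the row sum. Equation 1 is a polynomial identity, so it holds for complex tables as well. It gives two building blocks.

1. A node whose only parent is $X_i$ can carry any one or two functions of $z_i$. Their values are its table entries.
2. A node with two non-root parents of disjoint scopes can carry any one or two bilinear expressions in the functions that they carry. The coefficients are its table entries, and $M_Y(c|a,b)=0$ whenever $c\ne0$ and $a$ or $b$ is $0$.

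Every node has a root among its ancestors, so disjoint scopes imply disjoint ancestor sets. Any network made from these blocks is therefore DP-singly connected.

The two patterns are as follows. For a set $S$ of coordinates, $\partial_S$ denotes the mixed derivative.

- A *$d$-cube* consists of a partition $(I,J)$, a point $h$ on $I$, and coordinates $x_1,\dots,x_d$ at distinct sites of $I$. We require the $2^d$ forms $c_S(y)=\partial_ST(h,y)$, for $S\subseteq\{x_1,\dots,x_d\}$, to be linearly independent. Here $y$ ranges over the points on $J$.
- A *$k$-matching* consists of a point $h$ and coordinates $x_1,\dots,x_k,y_1,\dots,y_k$ at $2k$ distinct sites. We require the matrix $Q_{jl}=\partial_{x_j}\partial_{y_l}T(h)$ to be nonsingular.

**Lemma 2** *A multilinear form that has rank at least $q^{3d^3}$ across some partition has a $d$-cube or a $2^d$-matching.*

For each pattern we build a *shared part* with $O(n^2)$ nodes, and a *gadget* that can be attached to it any number of times.

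### 3.2 Selectors with a cube

For $\theta\in\mathbb C^d$, multilinearity gives
$$p_y(\theta):=T\Bigl(h+\sum_j\theta_je_{x_j},\,y\Bigr)=\sum_Sc_S(y)\prod_{x_j\in S}\theta_j.$$
We first find points $y^1,\dots,y^d$ and numbers $b_1,\dots,b_d$ such that the system
$$p_{y^t}(\theta)=b_t,\qquad t=1,\dots,d,\tag{3}$$
has at least $d!$ isolated solutions.

Homogenize $p_y$ to a form of multidegree $(1,\dots,1)$ on $(\mathbb P^1)^d$. At any point of this space, one of the $2^d$ monomials is nonzero. Since the $c_S$ are independent, the value of $p_y$ at that point is a nonzero polynomial in $y$. So for any finite set of points, some $p_y$ vanishes at none of them.

Let $C_t$ be the common zero set of $p_{y^1},\dots,p_{y^t}$, with $C_0=(\mathbb P^1)^d$. Let $H=(\mathbb P^1)^d\setminus\mathbb C^d$. Pick one point on each irreducible component of $C_{t-1}$ and of $C_{t-1}\cap H$, and choose $y^t$ so that $p_{y^t}$ vanishes at none of them. Inductively, $\dim C_t\le d-t$ and $\dim(C_t\cap H)\le d-1-t$.

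Hence $C_d$ is a finite subset of $\mathbb C^d$. By the multihomogeneous Bézout theorem, its multiplicities sum to $d!$. For generic $b$ near zero, each point of $C_d$ splits into as many isolated solutions of Equation 3 as its multiplicity. This gives the required system.

For each $t$, the shared part has a node that carries the product of all $y_i^t(z_i)$ with $i\in J$ and all $h_i(z_i)$ with $i\in I$ outside the $d$ chosen sites. This takes $O(dn)$ nodes.

The gadget has $d$ nodes that carry $h_i+\theta_je_{x_j}$, where $i$ is the site of $x_j$. Another $d-1$ nodes multiply these functions. Finally, $d$ *output* nodes multiply the result by each of the $d$ shared functions. The marginal probability that output $t$ equals 1 is $p_{y^t}(\theta)$.

Attach $\kappa$ gadgets, each with its own $\theta$. The tables described form an affine subspace with these parameters as coordinates. Imposing Equation 3 on every gadget leaves at least $(d!)^\kappa$ isolated solutions. The degree bound gives
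$$L\ \ge\ \kappa\, d\log_2(d/e).\tag{4}$$

### 3.3 Selectors with a matching

Let $k=2^d$. For the site $i$ of $x_j$, create a node that carries the pair $(G_j,H_j)=(h_i,e_{x_j})$. Put
$$\Phi_j=H_j\prod_{j'\ne j}G_{j'}.$$
Do the same for the $y_l$, obtaining functions $\Psi_l$. Let $R$ be the product of $h_i(z_i)$ over the other $n-2k$ sites. Then $\mathbb E[\Phi_j\Psi_lR]=Q_{jl}$. Consequently,
$$F_j=R\sum_l(Q^{-1})_{lj}\Psi_l\qquad\text{satisfies}\qquad\mathbb E[\Phi_{j'}F_j]=\delta_{jj'}.\tag{5}$$

A single node can combine two pairs with disjoint scopes by the rule
$$(G,H),\ (G',H')\ \longmapsto\ (GG',\ \omega_0HG'+\omega_1GH').\tag{6}$$
A chain of such nodes carries any prescribed linear combination of the $\Psi_l$. So a shared part with $O(n+k^2)$ nodes carries all the $F_j$.

The gadget is a butterfly with levels $0,\dots,d$. Index the $x_j$, and the $k$ nodes of each level, by $\{0,1\}^d$. Level 0 consists of the shared pairs $(G_j,H_j)$.

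Write a label at level $t\ge1$ as $\alpha b\beta$, where $\alpha$ has $t-1$ bits and $b$ is one bit. This node applies Equation 6 to the nodes $\alpha0\beta$ and $\alpha1\beta$ of level $t-1$, with
$$\omega_b=\theta_{t,\alpha,\beta},\qquad\omega_{1-b}=\theta'_{t,\alpha,\beta}.$$
The scopes of its parents are disjoint, since they correspond to the indices $j$ that end in $0\beta$ and in $1\beta$. There are $s=dk/2$ pairs of parameters $(\theta,\theta')$.

The second function carried by node $a$ of the last level is $\sum_jW(a,j)\Phi_j$, where $W(a,j)$ is the product of the weights on the unique path from $j$ to $a$. An *output* node for $(a,j)$ multiplies this function by $F_j$. By Equation 5, its marginal is $W(a,j)$.

It remains to choose $s$ of the $k^2$ possible outputs. Suppose that $\theta\theta'=1$ for every pair. Then $W(a,j)$ is a Laurent monomial in the $\theta$. Its exponents form row $(a,j)$ of the $k^2\times s$ matrix
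$$A_{(a,j),(t,\alpha,\beta)}=\begin{cases}(-1)^{a_t+j_t}&\text{if }a_{<t}=\alpha\text{ and }j_{>t}=\beta,\\0&\text{otherwise.}\end{cases}$$

Each column has $2k$ nonzero entries. Distinct columns of the same level have disjoint supports. For levels $t<t'$, flipping $a_{t'}$ negates a column of level $t'$ and preserves a column of level $t$. So all columns are orthogonal, and $\det(A^{\mathsf T}A)=(2k)^s$. By the Cauchy–Binet formula, some $s$ rows form a matrix $A'$ with
$$(\det A')^2\ \ge\ \frac{(2k)^s}{\binom{k^2}{s}}\ \ge\ \Bigl(\frac{2ks}{ek^2}\Bigr)^s=\Bigl(\frac de\Bigr)^s.$$
Give the gadget these $s$ outputs. It then has $3s$ nodes outside the shared part.

Impose $\theta\theta'=1$ on all pairs and $W(a,j)=1$ on all outputs. The solutions form the kernel of the monomial map $(\mathbb C^*)^s\to(\mathbb C^*)^s$ with exponent matrix $A'$. By the Smith normal form, this kernel has exactly $|\det A'|$ elements.

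With $\kappa$ gadgets there are $|\det A'|^\kappa$ solutions. All equations become affine in inputs and computed values once we append the $\kappa s$ products $\theta\theta'$ to the program. Hence $L+\kappa s\ge\kappa\log_2|\det A'|$, and so
$$L\ \ge\ \frac{\kappa s}{2}\log_2\frac d{4e}.\tag{7}$$

### 3.4 The lower bound

**Theorem 2** *There is an absolute constant $C$ with the following property. Let a selector on $n$ sites have width at least $q^{3d^3}$, and let $N\ge Cn^2$. Then it has a DP-singly connected host with at most $N$ nodes, in-degree at most 2 and domains of size at most $\max(q,3)$, on which every program performs at least*
$$\frac N{32}\log_2\frac d{11}$$
*multiplications and divisions in the worst case. If also $q^{3d^3}\le\sqrt n$, then $N\ge Cn$ suffices.*

**Proof:** Assume $d>11$, since otherwise there is nothing to prove. By Lemma 2, one of the two constructions applies. Write $s=d$ in the case of a cube. In both cases, the shared part has $O(n^2)$ nodes, and a gadget has at most $3s=O(n^2)$ nodes.

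Take $\kappa=\lfloor N/(8s)\rfloor$. For large enough $C$, the shared part has at most $N/2$ nodes and $\kappa s\ge N/16$. The host then has at most $N$ nodes, and the bound follows from Equation 4 or 7, as $4e<11$.

For the last claim, apply Lemma 1 to both sides of a partition of maximum rank. This gives sets $I_0,J_0$, each of size below $\sqrt n$, with $\rho(I_0,J_0)\ge q^{3d^3}$. Let $T'$ be the form on $I_0\cup J_0$ obtained by inserting $g_i$ at all other sites.

Carry out the construction for $T'$. Add $O(n)$ nodes to carry $\prod_{i\notin I_0\cup J_0}g_i(z_i)$, and multiply every output by this function. The new outputs have exactly the values that the construction prescribes for $T'$. The shared part now has $O(n)$ nodes and a gadget has at most $4s=O(n)$ nodes, so the same $\kappa$ works. □

For width $r$ we may take $d=\lfloor(\tfrac13\log_qr)^{1/3}\rfloor$, which gives $\Omega(N\log\log r)$ operations as $r$ grows. Without the selector, the same hosts need only $O(N)$.

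## 4. Updating with Selectors of Bounded Width

### 4.1 Compressed messages

The function $z\mapsto P_z(Y=y)$ can be stored using as many numbers as the width.

**Theorem 3** *For a selector of width $r$, every DP-singly connected host of bounded in-degree and domain size has a program of cost $O(r^3N)$.*

**Proof:** Let $K_I$ consist of those $u\in V_I$ for which $T(u\otimes v)=0$ for all functions $v$ of the remaining sites. The quotient $\bar V_I=V_I/K_I$ has dimension at most $r$. For disjoint $I,I'$ we have $K_I\otimes V_{I'}\subseteq K_{I\cup I'}$. So multiplication of functions induces a bilinear map $\bar V_I\times\bar V_{I'}\to\bar V_{I\cup I'}$, which costs $O(r^3)$ operations.

The factors in Equation 1 depend on disjoint sets of sites, so the equation can be evaluated in these quotients. The expectation $u\mapsto T(u\otimes1)$ vanishes on $K_I$, so each marginal is a linear function of the stored vector. The coefficients of all these maps depend only on the selector and the graph. □

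### 4.2 DPSC+Counting algorithm

Theorem 3 needs new constants for each graph. The following representation is fixed once for the selector and serves all hosts.

**Theorem 4** *A selector of width $r$ is a linear combination of at most $(4q^3)^{r-1}$ counting terms, each of order at most $r-1$.*

Marginals are linear in $\mu$, so it suffices to handle one term $\tau$ of order $m$. Work in the ring $\mathbb C[t]/(t^{m+1})$. Put $a_i=\lambda_i+t\nu_i$, with $a_i(x)=0$ for $x\in D(X_i)\setminus\Sigma_i$. In this section $\perp$ is distinct from all domain values. Define
$$\tilde M_{X_i}(x|\mathbf v)=a_i(\perp)M_{X_i}(x|\mathbf v)+a_i(x),\tag{8}$$
and let $\tilde M_Y=M_Y$ at all other nodes. Expanding the product shows that, at every complete assignment,
$$[t^m]\prod_Y\tilde M_Y=\sum_z\tau(z)P_z.\tag{9}$$

Every row of $\tilde M_{X_i}$ sums to $\sigma_i=\sum_{x\in\Sigma_i}a_i(x)$. Summing out the nodes outside $An(Y)$, in reverse topological order, therefore leaves the product of their row sums. These may not be invertible, so we write $\sigma_i=t^{\epsilon_{X_i}}u_{X_i}$ with $u_{X_i}$ a unit. If $\sigma_i=0$, we take exponent $m+1$ and unit 1. At all other nodes, $\epsilon_Y=0$ and $u_Y=1$. The algorithm is shown in Figure 1.

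> **DPSC+Counting**
>
> For each counting term, with order $m$ and coefficient $\gamma$:
>
> 1. Form the tables $\tilde M$, and the totals $\epsilon^*=\sum_Y\epsilon_Y$ and $u^*=\prod_Yu_Y$.
> 2. For each $Y$ in topological order:
>    - $\pi_Y(y)=\sum_{\mathbf v}\tilde M_Y(y|\mathbf v)\prod_{U\in Pa(Y)}\pi_U(\mathbf v(U))$.
>    - $\bar\epsilon_Y=\epsilon_Y+\sum_{U\in Pa(Y)}\bar\epsilon_U$ and $\bar u_Y=u_Y\prod_{U\in Pa(Y)}\bar u_U$.
>    - Add $\gamma\,[t^m]\bigl(\pi_Y(y)\,t^{\epsilon^*-\bar\epsilon_Y}\,u^*/\bar u_Y\bigr)$ to $P(Y=y)$.

*Figure 1: Belief updating with null evidence for a selector given by counting terms.*

**Theorem 5** *Let a selector be given as a linear combination of $K$ counting terms of order at most $m$. On DP-singly connected hosts of bounded in-degree and domain size,* DPSC+Counting *computes all marginals in $O(K(m+1)^2N)$ operations.*

**Proof:** The parents of $Y$ have disjoint ancestor sets. By induction, $\pi_Y(y)$ is the sum of $\prod_{U\in An(Y)}\tilde M_U$ over the assignments to $An(Y)$ with $Y=y$. For the same reason, $\bar\epsilon_Y$ and $\bar u_Y$ count each node of $An(Y)$ exactly once. So the last step multiplies $\pi_Y(y)$ by the row sums outside $An(Y)$, and Equation 9 gives correctness. Each term takes $O(N)$ ring operations, each of cost $O((m+1)^2)$. □

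**Proof of Theorem 1:** Theorem 2 shows that (a) implies (b). Theorem 4 shows that (b) implies (c). Theorem 5, with complex numbers stored as pairs of reals, shows that (c) implies (a). □

### 4.3 Extensions

Equation 9 does not depend on the topology. Consider any host and any conjunctive evidence $E$. Suppose that a division-free straight-line program computes the quantities $P(Y=y,E)$ without a selector, as sums of products of unconstrained table entries. Variable elimination is an example.

Run this program on the tables of Equation 8, once per counting term. By Equation 9, this gives the same quantities in the presence of the selector. The cost, including forming the tables, grows by a factor $O(K(m+1)^2)$.

Thus selectors that preserve linear time on DP-singly connected networks with null evidence cost only a constant factor for all such programs, on every topology and with any evidence.

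## 5. Discussion

### 5.1 Applications

In the interface application of [6], a selector models the user's next click. The theorems show how far ahead one can predict in linear time.

*Two dependent clicks.* It was left open in [6] under which conditions a selector may force several variables at once. Suppose that the pair $\{X_i,X_j\}$ is forced to 1 with probability $w_{ij}$, and that nothing else is forced. Across a partition $(I,J)$, the matrix of $\mu$ is a direct sum of the block $(w_{ij})_{i\in I,j\in J}$ and two blocks of rank at most 1. So linear time on all DP-singly connected hosts is possible exactly when these off-diagonal blocks have bounded rank.

For example, pick $j\le n/2$ uniformly, and force $X_j$ and $X_{j+n/2}$. This selector has $n/2$ states and width at least $n/2$. The last part of Theorem 2, with $d=\lfloor(\tfrac16\log_2n)^{1/3}\rfloor$, gives a host with $O(n)$ nodes that requires $\Omega(n\log\log n)$ operations.

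*Several independent clicks.* Take $m$ independent exclusive selectors, with later ones overriding earlier ones. Given the set of selectors that point into $I$, the vectors $Z_I$ and $Z_J$ are independent. The width is therefore at most $2^m$, and Theorem 3 gives cost $O(8^mN)$, a bound of the form anticipated in [6].

If the clicks are identically distributed, it suffices to condition on their number in $I$, and the cost drops to $O(m^3N)$. In general, some dependence on $m$ is necessary. Selectors that each choose one of two private variables have joint width $2^m$, and require $\Omega(N\log m)$ operations.

### 5.2 Related work

The closest work is [6]. Its null-evidence theorem is the case of Theorem 5 in which the selector is exclusive. The hardness results for BNs in general [4], and for DP-singly connected networks with evidence [15], rest on complexity assumptions. So do the results on the necessity of bounded treewidth [2, 11]. Those results are closest in spirit to Theorem 1, since they show that a known sufficient condition is also necessary. We know of no earlier unconditional characterization of linear-time updating.

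The degree bound is due to Strassen [16]. The determinant estimate of Section 3.3 follows the spectral approach that Chazelle used to prove an $\Omega(n\log\log n)$ bound for range searching in the group model [3]. The link between butterfly paths and range queries appears in work of Pătraşcu [13]. Here the matrix occurs in the exponents, which is why the bound holds for unrestricted arithmetic. Lemma 2 and the two host constructions make it apply to every selector of large width.

Width is a standard parameter for algebraic branching programs that may read their variables in any order [10], and Theorem 3 is an application of Nisan's rank method [12]. Draisma and Kuttler [7] study tensors of bounded width and prove a relative of Lemma 1. Bases of monomials that are closed under taking divisors, used in Lemma 3 below, are a known tool in identity testing [9].

Theorem 4 has a Boolean precedent in Szegedy's description of bounded communication complexity by commutative monoids [17]. Florido-Llinàs et al. [8] obtain product decompositions for quantum states of bounded width under further hypotheses, such as translation invariance or injectivity. They treat separately the W and Dicke states, which are counting terms. Equation 8 builds on the differential view of inference [5]. Mixtures of fully factorized models, which are sums of terms of order 0, appear as the omni-compatible circuits of [18].

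### 5.3 Possible generalizations

Our bounds on the overhead of width $r$ are $\Omega(\log\log r)$ and $O(r^3)$. They determine when the overhead is bounded, but not how fast it grows. The lower bound concerns the exact computation of all marginals, and says nothing about sampling or about a single query. Its hosts have undirected cycles, so it does not characterize the selectors that are cheap on polytrees alone. Finally, Theorem 4 uses complex weights, and we have not studied their numerical conditioning.

## 6. Summary

We determined which selectors can be added to all DP-singly connected Bayes networks while keeping the computation of marginals linear. They are the selectors of bounded width, and each is a bounded combination of conditioning and "exactly $m$ out of $n$" exclusion. For every other family, no exact arithmetic algorithm runs in linear time. This includes a selector that forces only two variables at a time.

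## Appendix

**Proof of Lemma 1:** We claim that if $B\subseteq I$ and $\rho(B,J)<\rho(I,J)$, then adding some single site of $I\setminus B$ increases $\rho(B,J)$. The lemma follows by starting from $\rho(\emptyset,J)=1$.

Suppose that no site does. Let $R(h)$ be the row space of the form on $V_B\times V_J$ at the point $h$. Let $\Omega$ be the Zariski open set where $\dim R(h)=\rho(B,J)$.

For $h\in\Omega$ and $i\in I\setminus B$, the row space for $(B\cup\{i\},J)$ at $h$ contains $R(h)$ and has no larger dimension. So it equals $R(h)$. It does not involve $h_i$. Hence $R(h)=R(h')$ whenever $h,h'\in\Omega$ differ only at $i$.

Let $h$ range over the points that agree with $g$ outside $I\setminus B$. For a dense set of these, every site-by-site hybrid of $g$ and $h$ lies in $\Omega$, because this is a Zariski open condition that holds at $h=g$. Changing one site at a time gives $R(h)=R(g)$ on this dense set. By continuity, $R(h)\subseteq R(g)$ for all such $h$.

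Product vectors span $V_{I\setminus B}$, so these spaces $R(h)$ span the row space for $(I,J)$ at $g$. Thus $\rho(I,J)=\rho(B,J)$, a contradiction. □

The proof of Lemma 2 uses the next lemma twice.

**Lemma 3** *Let $f=(f_1,\dots,f_p)$ be linearly independent multilinear forms on a set of sites, with $p\ge(qk)^d$. Then at some point $h$, one of the following holds.*

*(i) There are $k$ coordinates $x_j$ at distinct sites whose vectors $\partial_{x_j}f(h)$ are independent.*

*(ii) There are $d$ coordinates at distinct sites such that the $2^d$ vectors $\partial_Sf(h)$, for $S$ a subset of them, are independent.*

**Proof:** Order the monomials in the coordinates by degree, and then lexicographically. Call a monomial $\alpha$ *standard* if $\partial^\alpha f$ is not a combination of earlier derivatives with rational functions as coefficients. By Taylor's formula and independence, the vectors $\partial^\alpha f(0)$ span $\mathbb R^p$. So there are exactly $p$ standard monomials.

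Differentiating a relation $\partial^\alpha f=\sum_{\beta<\alpha}c_\beta\partial^\beta f$ with respect to $x$ expresses $\partial^{x\alpha}f$ through earlier derivatives. Hence every divisor of a standard monomial is standard. By multilinearity, a standard monomial has at most one factor from each site.

The standard derivatives are independent over the rational functions, and therefore at some real point $h$. If there are standard monomials of degree 1 at $k$ distinct sites, then (i) holds. If there is a standard monomial of degree $d$, then (ii) holds. Otherwise, all standard monomials have degree below $d$ and use a set of at most $qk-1$ coordinates. There are at most $(qk)^{d-1}<p$ such monomials, a contradiction. □

**Proof of Lemma 2:** Put $k=2^d$ and $k_1=(qk)^d$. Then
$$(qk_1)^d=q^{d+d^2}2^{d^3}\le q^{3d^3}.$$
Across the given partition $(I,J)$, write $T(w,y)=\sum_af_a(w)f'_a(y)$ with both families independent. Apply Lemma 3 to $f$, with $k_1$ in place of $k$. In case (ii), the independence of the $f'_a$ gives a $d$-cube.

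In case (i), we get $k_1$ independent forms $\phi_j(y)=\partial_{x_j}T(h,y)$. Apply Lemma 3 to $\phi$ with parameter $k$, obtaining a point $h'$ on $J$.

If (i) holds again, the $k_1\times k$ matrix $\partial_{x_j}\partial_{y_l}T(h,h')$ has rank $k$. Any $k$ independent rows give a $k$-matching.

If (ii) holds, the vectors $\partial_S\phi(h')$ are independent. Since $\phi$ is a fixed linear image of $f'$, the vectors $\partial_Sf'(h')$ are independent too. The independence of the $f_a$ now gives a $d$-cube with $I$ and $J$ exchanged. □

**Proof of Theorem 4:** We first represent all but $3(r-1)$ sites in a commutative algebra of dimension at most $r$.

By Lemma 1, there are disjoint sets $I,J$, each of size at most $r-1$, with $\rho(I,J)=r$. Let $O$ be the set of remaining sites. Choose $u_1,\dots,u_r\in V_I$ and $v_1,\dots,v_r\in V_J$ with $T(u_a,v_b,g_O)=\delta_{ab}$. For $B\subseteq O$ and $w\in V_B$, define the $r\times r$ matrix
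$$\Gamma(w)_{ab}=T(u_a,v_b,w,g_{O\setminus B}).$$

Let $w\in V_B$ and $w'\in V_{B'}$, where $B,B'\subseteq O$ are disjoint. Evaluate the form for $(I\cup B,\,J\cup B')$ at $g$ on the rows $u_a\otimes g_B$, $u_a\otimes w$ and the columns $v_b\otimes g_{B'}$, $v_b\otimes w'$. The result is
$$\begin{pmatrix}\mathrm{Id}&\Gamma(w')\\ \Gamma(w)&\Gamma(w\otimes w')\end{pmatrix}.$$
Its rank is at most $r$, so its Schur complement vanishes. The same argument applies with $B$ and $B'$ exchanged. Therefore
$$\Gamma(w\otimes w')=\Gamma(w)\Gamma(w')=\Gamma(w')\Gamma(w).\tag{10}$$

The rank between $I$ and its complement is at most $r$, so the $r$ independent rows given by the $u_a$ span all rows. The same holds for $J$ and the $v_b$. Thus there are linear maps $\alpha,\beta$ onto $\mathbb R^r$ with
$$T(u,v,w)=\alpha(u)^{\mathsf T}\,\Gamma(w)\,\beta(v)\qquad(u\in V_I,\ v\in V_J,\ w\in V_O).\tag{11}$$
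It follows that $\dim\Gamma(V_B)=\rho(B,I\cup J)\le r$ for all $B\subseteq O$. Put $\mathcal S=\Gamma(V_O)$. This space contains the identity and every $\Gamma(V_B)$. By Lemma 1, $\mathcal S=\Gamma(V_{O_0})$ for some $O_0\subseteq O$ of size at most $r-1$.

Let $\Delta=I\cup J\cup O_0$. For $i\notin\Delta$, put $a_i(z_i)=\Gamma(e_{z_i})\in\mathcal S$. By Equation 10 with $B'=O_0$, each $a_i(z_i)$ commutes with all of $\mathcal S$ and multiplies $\mathcal S$ into itself. These matrices therefore generate a commutative unital algebra $\mathcal A\subseteq\mathcal S$. By Equations 10 and 11, for each of the at most $q^{3(r-1)}$ values of $z_\Delta$ there is a linear form $\varphi$ on $\mathcal A$ with
$$\mu(z)=\varphi\Bigl(\prod_{i\notin\Delta}a_i(z_i)\Bigr).\tag{12}$$

It remains to write Equation 12 with at most $4^{r-1}$ counting terms. The value of $z_\Delta$ is enforced by taking $\lambda_i$ to be an indicator and $\nu_i=0$ for $i\in\Delta$.

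Over $\mathbb C$, the algebra $\mathcal A$ is a product of local algebras, and Equation 12 is a sum over them. Consider one of them, with dimension $p$ and maximal ideal $\mathfrak m$. Then $\dim\mathfrak m=p-1$ and $\mathfrak m^p=0$. Write $a_i=\lambda_i\cdot1+\eta_i$, where $\lambda_i$ takes values in $\mathbb C$ and $\eta_i$ takes values in $\mathfrak m$. With all indices outside $\Delta$,
$$\varphi\Bigl(\prod_ia_i\Bigr)=\sum_{m=0}^{p-1}\ \sum_{|B|=m}\varphi\Bigl(\prod_{i\in B}\eta_i\Bigr)\prod_{i\notin B}\lambda_i.$$

The map $(b_1,\dots,b_m)\mapsto\varphi(b_1\cdots b_m)$ is a symmetric multilinear form on $\mathfrak m$. By polarization, the space of such forms has a basis of forms $\ell(b_1)\cdots\ell(b_m)$ with $\ell$ linear. Each basis element gives a counting term of order $m$, with $\nu_i=\ell\circ\eta_i$.

The dimensions of these spaces for $m<p$ sum to $\binom{2p-2}{p-1}\le4^{p-1}$. The dimensions $p$ of the local algebras sum to at most $r$, so there are at most $4^{r-1}$ terms in all. □
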